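# A short proof of the efficiency of locally adaptive hazard smoothing

Claude

*Autonomous unpublished manuscript*

**Summary.** Müller and Wang (1990) proved two theorems on kernel estimators of a hazard function and its derivatives under random censorship. The normal limit is unchanged when the optimal local bandwidth is replaced by a ratio-consistent estimate, and minimizing a pilot estimate of the mean squared error supplies such an estimate. We derive both theorems from one first-moment bound for the Nelson estimator, which follows from an identity for binomial probabilities. No strong representation, martingale theory or weak convergence of processes is needed. As in the original, the kernel is Lipschitz, the hazard function is locally positive with a continuous nonzero $k$-th derivative, and the survival function of the observations is positive and continuous at the point of estimation. The second theorem uses a smooth, oversmoothed pilot and a shrinking search interval that asymptotically reaches the optimal bandwidth. This last requirement, tacit in the original, is necessary. The condition on the pilot bandwidth is weakened.

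## 1. Introduction

We consider the kernel-smoothed Nelson (1972) estimator of the $\nu$-th derivative of a hazard function at a fixed point. For a kernel of order $(\nu,k)$, the asymptotically optimal bandwidth is $s^*n^{-1/(2k+1)}$, where $s^*$ depends on unknown quantities. Under the regularity conditions recalled in Sects. 2 and 3, Müller and Wang (1990) showed that any consistent estimate of $s^*$ gives the same limit distribution as $s^*$ itself (their Theorem 1). They also showed that a pilot method provides such an estimate (their Theorem 2). Our purpose is to prove both results by elementary means.

The original proof starts from the strong representation of Lo and Singh (1986), with the sharper remainder bound of Lo, Mack and Wang (1989). Following Krieger and Pickands (1981) and Abramson (1982), it then establishes weak convergence of a process indexed by the bandwidth. The pilot method requires in addition uniform consistency of derivative estimates, which is obtained from the functional limit theorem of Breslow and Crowley (1974). As Müller and Wang report, Stute (1985) had a version of the first theorem for $\nu=0$, $k=2$, based on the representation of Diehl and Stute (1988) and on oscillations of empirical processes. For nonrandom bandwidths, asymptotic normality has also been proved by martingale methods (Ramlau-Hansen, 1983), by Hájek projection (Tanner and Wong, 1983), and through convergence of a local empirical process to Brownian motion (Lopuhaä and Musta, 2017).

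The proof below rests on the inequality
$$E\left|\int\varphi\,d(H_n-H)\right|\le c\,n^{-1/2}\|\varphi\|_2 .$$
Here $H_n$ is the Nelson estimator of the cumulative hazard $H$, and $\varphi$ is any bounded Borel function supported near the point of estimation. The computation which proves it also gives asymptotic normality. Applying it to the derivative of the kernel with respect to the *bandwidth* gives Theorem 1. Applying it to derivatives with respect to the *location* gives Theorem 2. In each case a supremum over bandwidths is dominated by an ordinary integral, so first moments suffice. The only limit theorems needed are those of Lindeberg, Slutsky and Glivenko–Cantelli.

Several ingredients have precedents. Replacing the number at risk by its expectation is a familiar step; see, for example, formula (18) in the arXiv version of Lopuhaä and Musta (2017). Exact moment calculations with the binomial law of the ranks occur in Watson and Leadbetter (1964) and Tanner and Wong (1983). In regression, Martins-Filho and Saraiva (2012), building on Boente and Fraiman (1995), obtained stochastic equicontinuity by integrating the derivative with respect to the bandwidth. Our Lemma 3 is a first-moment form of that device. The final minimization step for Theorem 2 follows Müller and Wang. What this paper adds is the reduction of both theorems to a single finite-sample bound with a binomial proof, and a treatment of the pilot that avoids uniform consistency.

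Section 2 contains the notation and the basic bound. The two theorems are stated in Sect. 3 and compared with the original ones in Sect. 4. The remaining proofs are in Sect. 5.

## 2. Preliminary results and asymptotic representation

Let the lifetimes $T_1,\dots,T_n$ be i.i.d. with distribution function $F$ and density $f$. Let the censoring times $C_1,\dots,C_n$ be i.i.d. with distribution function $G$, independent of the lifetimes. One observes $X_i=\min(T_i,C_i)$ and $\delta_i=1_{\{T_i\le C_i\}}$. A bar denotes a survival function, so the distribution function $L$ of $X_i$ satisfies $\bar L=\bar F\bar G$. Put
$$H=-\log\bar F,\qquad h=f/\bar F,\qquad w=h/\bar L .$$

Fix a point $x>0$ and integers $0\le\nu<k$. We assume throughout that
$$h\in\mathscr C^k \text{ near } x,\qquad L \text{ is continuous at } x,\qquad L(x)<1. \tag{2.1}$$
For the optimal bandwidth to be positive and finite, the two theorems also require
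$$h(x)>0,\qquad h^{(k)}(x)\ne0. \tag{2.2}$$
Choose a compact neighbourhood $I=[x-r,x+r]\subset(0,\infty)$ on which $h\in\mathscr C^k$ and $\bar L>0$. Then $w$ is bounded on $I$ and continuous at $x$, and on $I$
$$P(X_i\in du,\ \delta_i=1)=f(u)\bar G(u)\,du=h(u)\bar L(u)\,du. \tag{2.3}$$

Since $F$ is continuous, almost surely no uncensored observation is tied with another observation. The Nelson estimator $H_n$ therefore puts mass $\delta_i/R_i$ at $X_i$, where
$$R_i=1+\#\{j:X_j>X_i\}.$$

Let $\mathcal M_{\nu,k}$ be the class of bounded Borel functions $K_\nu$ on $\mathbb R$ which vanish outside $[-1,1]$ and satisfy
$$\int K_\nu(y)y^j\,dy=(-1)^\nu\nu!\,1_{\{j=\nu\}}\quad(0\le j<k),\qquad B_{\nu,k}:=\frac{(-1)^k}{k!}\int K_\nu(y)y^k\,dy\ne0 .$$
Smoothness of a kernel always means smoothness on $\mathbb R$. Write $V_{\nu,k}=\int K_\nu^2$ and $a=n^{-1/(2k+1)}$. The estimator of $h^{(\nu)}(x)$ with kernel $K_\nu\in\mathcal M_{\nu,k}$ and bandwidth $b=sa$ is
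$$\hat h^{(\nu)}(x,s)=\frac1{(sa)^{\nu+1}}\int K_\nu\Big(\frac{x-u}{sa}\Big)\,dH_n(u). \tag{2.4}$$

For a bounded Borel function $\varphi$ vanishing outside $I$, define
$$\Delta_n(\varphi)=\sqrt n\int\varphi\,d(H_n-H),\qquad Y_i=\frac{\delta_i\varphi(X_i)}{\bar L(X_i)},\qquad S_n(\varphi)=\frac1{\sqrt n}\sum_{i=1}^n(Y_i-EY_i),$$
with $Y_i=0$ if $X_i\notin I$. By (2.3),
$$EY_i=\int\varphi h,\qquad EY_i^2=\int\varphi^2w. \tag{2.5}$$
Norms $\|\cdot\|_p$ refer to Lebesgue measure.

**Asymptotic representation.** *For every $n$ and every such $\varphi$,*
$$\Delta_n(\varphi)=S_n(\varphi)+e_n(\varphi),\qquad\text{where}\quad E|e_n(\varphi)|\le\int|\varphi|\,w. \tag{2.6}$$
*Consequently there is a constant $c$, independent of $n$ and $\varphi$, such that*
$$E|\Delta_n(\varphi)|\le c\,\|\varphi\|_2. \tag{2.7}$$

*Proof.* Since $EY_i=\int\varphi\,dH$, the remainder is
$$e_n(\varphi)=\sqrt n\sum_{i=1}^n\delta_i\varphi(X_i)\Big(\frac1{R_i}-\frac1{n\bar L(X_i)}\Big).$$
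Condition on $(X_i,\delta_i)=(u,1)$ with $u\in I$, and put $p=\bar L(u)$. Then $R_i-1$ is binomial $(n-1,p)$. Hence $R_i=m$ has conditional probability $mP(N=m)/(np)$, where $N$ is binomial $(n,p)$. The conditional mean of $|1/R_i-1/(np)|$ is therefore
$$\sum_{m=1}^n\frac{|np-m|}{m\,np}\cdot\frac{m\,P(N=m)}{np}\le\frac{E|N-np|}{(np)^2}\le(np)^{-3/2}.$$
Integrating with respect to (2.3) and summing over $i$ gives $E|e_n(\varphi)|\le\int|\varphi|h\bar L^{-1/2}\le\int|\varphi|w$. Together with (2.5), this yields
$$E|\Delta_n(\varphi)|\le\Big(\int\varphi^2w\Big)^{1/2}+\int|\varphi|w .$$
Now (2.7) follows from the boundedness of $w$ and the Cauchy–Schwarz inequality on $I$. □

For a bounded Borel function $\psi$ with compact support, and for $n$ large, put
$$Z_n(\psi)=\Delta_n(\varphi),\qquad\text{where}\quad\varphi(u)=a^{-1/2}\psi\Big(\frac{x-u}a\Big). \tag{2.8}$$
Here $\|\varphi\|_2=\|\psi\|_2$, whereas $\|\varphi\|_1=a^{1/2}\|\psi\|_1\to0$. This is why the remainder in (2.6) is locally negligible. The next two lemmas, proved in Sect. 5, deal with the random part and the bias of (2.4).

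**Lemma 1.** *For every such $\psi$, $\ Z_n(\psi)\xrightarrow{D}\mathcal N\big(0,\,w(x)\|\psi\|_2^2\big)$.*

**Lemma 2.** *If $K_\nu\in\mathcal M_{\nu,k}$, $b>0$ and $g\in\mathscr C^k([x-b,x+b])$, then*
$$\left|\frac{\int K_\nu(y)g(x-by)\,dy-b^\nu g^{(\nu)}(x)}{b^k}-h^{(k)}(x)B_{\nu,k}\right|\le\frac{\|K_\nu\|_1}{b}\int_{-b}^b\big|g^{(k)}(x+t)-h^{(k)}(x)\big|\,dt .$$

Let $\psi_s(t)=s^{-\nu-1}K_\nu(t/s)$. Because $\sqrt{n/a}=a^{-k-1}$, the normalized error of (2.4) is
$$\eta_n(s):=n^{(k-\nu)/(2k+1)}\big(\hat h^{(\nu)}(x,s)-h^{(\nu)}(x)\big)=m_n(s)+Z_n(\psi_s) \tag{2.9}$$
whenever $b=sa\le r$, where
$$m_n(s)=s^{k-\nu}\,b^{-k}\Big\{\int K_\nu(y)h(x-by)\,dy-b^\nu h^{(\nu)}(x)\Big\}.$$
Lemma 2 with $g=h$ shows that
$$m_n(s)\to m(s):=s^{k-\nu}h^{(k)}(x)B_{\nu,k}\quad\text{uniformly on compact subsets of }(0,\infty). \tag{2.10}$$
By Lemma 1, for each fixed $s>0$,
$$\eta_n(s)\xrightarrow{D}\mathcal N\big(m(s),\ w(x)V_{\nu,k}\,s^{-2\nu-1}\big). \tag{2.11}$$
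Under (2.2), the second moment of this limit is minimized at
$$s_\nu^*=\left[\frac{2\nu+1}{2(k-\nu)}\,\frac{w(x)V_{\nu,k}}{(h^{(k)}(x)B_{\nu,k})^2}\right]^{1/(2k+1)}. \tag{2.12}$$
The optimal local bandwidth is $b_\nu^*=s_\nu^*a$.

## 3. Main results

The passage from a fixed to a random bandwidth uses the following consequence of (2.7), proved in Sect. 5.

**Lemma 3.** *Let $K_\nu$ be Lipschitz continuous and let $J\subset(0,\infty)$ be a compact interval. There are $c_1$ and $n_0$ such that, for all $n\ge n_0$ and every interval $U\subset J$ of length $|U|$,*
$$E\sup_{s,s'\in U}|Z_n(\psi_s)-Z_n(\psi_{s'})|\le c_1|U| .$$

**Theorem 1** (Müller and Wang). *Assume (2.1) and (2.2), and let $K_\nu\in\mathcal M_{\nu,k}$ be Lipschitz continuous. Let $\hat s=\hat s_n$ be any positive random variables with $\hat s\xrightarrow{P}s^*:=s_\nu^*$. Then $\eta_n(\hat s)-\eta_n(s^*)\xrightarrow{P}0$, and both $\eta_n(\hat s)$ and $\eta_n(s^*)$ converge in distribution to*
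$$\mathcal N\left((s^*)^{k-\nu}h^{(k)}(x)B_{\nu,k},\ \frac{h(x)\,V_{\nu,k}}{\bar L(x)\,(s^*)^{2\nu+1}}\right).$$

*Proof.* Take $J=[s^*/2,\,3s^*/2]$, $0<\varepsilon<s^*/2$ and $\lambda>0$. By Lemma 3 and Markov's inequality, for $n\ge n_0$,
$$P\big(\hat s\in J,\ |Z_n(\psi_{\hat s})-Z_n(\psi_{s^*})|>\lambda\big)\le P(|\hat s-s^*|>\varepsilon)+2c_1\varepsilon/\lambda .$$
Letting $n\to\infty$ and then $\varepsilon\to0$ shows that the left side tends to zero. Also $P(\hat s\in J)\to1$, and $m_n(\hat s)-m_n(s^*)\xrightarrow{P}0$ by (2.10) and the continuity of $m$. The first assertion now follows from (2.9). The second follows from (2.11) and Slutsky's theorem. □

We turn to the pilot method of Müller and Wang. Let
$$\tilde h(z)=\frac1{\tilde b}\int\tilde K\Big(\frac{z-u}{\tilde b}\Big)\,dH_n(u),\qquad \bar L_n(z)=1-\frac1{n+1}\sum_{i=1}^n1_{\{X_i\le z\}} .$$
The bias and variance of the estimator of $h(x)$ with kernel $K_0\in\mathcal M_{0,k}$ and bandwidth $b$ are estimated by
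$$\hat\beta(b)=\int K_0(y)\tilde h(x-by)\,dy-\tilde h(x),\qquad \hat v(b)=\frac1{nb}\int K_0(y)^2\,\frac{\tilde h(x-by)}{\bar L_n(x-by)}\,dy .$$
For continuous $\tilde K$, both are continuous in $b>0$ by dominated convergence. Let $\hat b_0=\hat s_0a$ be any measurable minimizer of $\hat v+\hat\beta^2$ over a nonrandom interval $[b^{(1)},b^{(2)}]$, which depends on $n$. For derivatives, the factor method of Müller, Stadtmüller and Schmitt (1987) sets $\hat s_\nu=d_{\nu,k}\hat s_0$, where
$$d_{\nu,k}=\frac{s_\nu^*}{s_0^*}=\left[\frac{k(2\nu+1)}{k-\nu}\,\frac{V_{\nu,k}B_{0,k}^2}{V_{0,k}B_{\nu,k}^2}\right]^{1/(2k+1)} \tag{3.1}$$
involves no unknown quantities.

**Theorem 2** (Müller and Wang, with a weaker pilot condition). *Assume (2.1) and (2.2). Let $K_0\in\mathcal M_{0,k}$ and $K_\nu\in\mathcal M_{\nu,k}$, and let $\tilde K\in\mathcal M_{0,k}$ be $k$ times continuously differentiable. Suppose that the nonrandom bandwidths satisfy*
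$$\tilde b\to0,\qquad \frac{n\tilde b^{2k+1}}{(\log n)^2}\to\infty,\qquad nb^{(1)}\to\infty,\qquad b^{(2)}\to0, \tag{3.2}$$
*and that*
$$\limsup_{n\to\infty}\frac{b^{(1)}}{b_0^*}\le1\le\liminf_{n\to\infty}\frac{b^{(2)}}{b_0^*}. \tag{3.3}$$
*Then $\hat s_\nu\xrightarrow{P}s_\nu^*$. In particular, for Lipschitz $K_\nu$ the estimator $\hat h^{(\nu)}(x,\hat s_\nu)$ is asymptotically efficient in the sense of Theorem 1.*

The proof is given in Sect. 5. By Lemma 2, it needs only local averages of the pilot error, and these are controlled by (2.7).

## 4. Discussion

1. Müller and Wang assume $h\in\mathscr C^k([0,T])$, $L\in\mathscr C([0,T])$ and $L(T)<1$, which gives (2.1) for every $x\in(0,T)$. At $x=T$ the kernel window reaches beyond $T$, so their smoothness assumption must be read as holding on both sides of $T$, and then (2.1) holds there too. (A jump of $h$ at $T$ would make the estimator of $h(T)$ with a symmetric kernel inconsistent.) Condition (2.2) combines their assumptions $h^{(k)}(x)\ne0$ and $s^*>0$. Their proofs, like ours, use smoothness of the kernels on all of $\mathbb R$, since they need a continuous bandwidth process and a differentiable pilot.

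2. Their bandwidth conditions imply (3.2). In particular, their requirement $n\tilde b^{2k+2}\to\infty$ gives $n\tilde b^{2k+1}\ge n^{1/(2k+2)}$ for large $n$. Condition (3.2) allows a pilot bandwidth which exceeds $b_0^*$ by only a power of $\log n$.

   Condition (3.3) is not written in their Theorem 2, but it cannot be omitted. Since $b^{(1)}\le\hat b_0\le b^{(2)}$, the conclusion $\hat b_0/b_0^*\xrightarrow{P}1$ implies (3.3). Theorem 2 above thus covers every search interval for which the original statement is true.

3. Weak convergence of the bandwidth process (Lemma 2 of Müller and Wang) is not needed for either theorem. It nevertheless follows from the same estimates, as shown at the end of Sect. 5.

   **Corollary.** *Assume (2.1), let $K_\nu\in\mathcal M_{\nu,k}$ be Lipschitz continuous, and let $J\subset(0,\infty)$ be a compact interval. Then $\eta_n$ converges weakly in $\mathscr C(J)$ to a Gaussian process with mean $m(s)$ and covariance $w(x)\int\psi_s\psi_{s'}$.*

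4. The strong representation used by Müller and Wang also yields an almost sure rate for its remainder and an expansion of the exact variance of (2.4). These statements are not part of the two theorems, and we do not reprove them.

## 5. Auxiliary results and proofs

*Proof of Lemma 1.* Let $\varphi$ be as in (2.8). By (2.5) and (2.6), both $EY_i$ and $E|e_n(\varphi)|$ are $O(a^{1/2})$, while
$$EY_i^2=\int\psi(t)^2w(x-at)\,dt\to w(x)\|\psi\|_2^2 .$$
Hence $\operatorname{var}S_n(\varphi)$ has the same limit. The i.i.d. summands $n^{-1/2}(Y_i-EY_i)$ are bounded by a constant times $(na)^{-1/2}$, which tends to zero. The claim follows from Lindeberg's theorem, or from Chebyshev's inequality if the limiting variance is zero. □

*Proof of Lemma 2.* Let
$$Q(t)=\sum_{j<k}g^{(j)}(x)\frac{t^j}{j!}+h^{(k)}(x)\frac{t^k}{k!}.$$
The moment conditions give $\int K_\nu(y)Q(-by)\,dy=b^\nu g^{(\nu)}(x)+b^kh^{(k)}(x)B_{\nu,k}$. The derivatives of $g(x+t)-Q(t)$ of orders $0,\dots,k-1$ vanish at $t=0$, and its $k$-th derivative is $g^{(k)}(x+t)-h^{(k)}(x)$. Integrating $k$ times, we obtain
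$$\sup_{|t|\le b}|g(x+t)-Q(t)|\le b^{k-1}\int_{-b}^b\big|g^{(k)}(x+t)-h^{(k)}(x)\big|\,dt .$$
Multiplying by $\|K_\nu\|_1b^{-k}$ gives the stated bound. □

*Proof of Lemma 3.* Set $K_\nu'=0$ where the derivative does not exist, and put
$$\dot\psi_s(t)=-s^{-\nu-2}\big\{(\nu+1)K_\nu(t/s)+(t/s)K_\nu'(t/s)\big\}.$$
This function is Borel and bounded on $J\times\mathbb R$, and it vanishes for $|t|>\max J$. For every $t$, the map $s\mapsto\psi_s(t)$ is Lipschitz on $J$, with derivative $\dot\psi_s(t)$ for almost every $s$. Hence $\psi_{s'}(t)-\psi_s(t)=\int_s^{s'}\dot\psi_\sigma(t)\,d\sigma$ for every $t$.

Choose $n_0$ so that $a\max J\le r$ for $n\ge n_0$. For each sample, $Z_n$ is integration against a finite signed measure on $[-\max J,\max J]$. By Fubini's theorem,
$$Z_n(\psi_{s'})-Z_n(\psi_s)=\int_s^{s'}Z_n(\dot\psi_\sigma)\,d\sigma,\qquad s,s'\in J. \tag{5.1}$$
The supremum in the lemma is therefore at most $\int_U|Z_n(\dot\psi_\sigma)|\,d\sigma$. By (2.7), the mean of this integral is at most $c\,|U|\sup_{\sigma\in J}\|\dot\psi_\sigma\|_2$. □

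This completes the proof of Theorem 1. For Theorem 2 we apply (2.7) once more.

**Lemma 4.** *Under the assumptions of Theorem 2, for $0\le j\le k$,*
$$\sup_{b^{(1)}\le b\le b^{(2)}}\ \frac1b\int_{-b}^b\big|\tilde h^{(j)}(x+t)-h^{(j)}(x)\big|\,dt\xrightarrow{P}0 .$$

*Proof.* Let $n$ be so large that $b^{(1)}\ge1/n$ and $b^{(2)}+\tilde b\le\min(r,1)$. For $|t|\le b^{(2)}$ put
$$\varphi_t(u)=\tilde b^{-j-1}\tilde K^{(j)}\Big(\frac{x+t-u}{\tilde b}\Big).$$
Then $\tilde h^{(j)}(x+t)=\int\varphi_t\,dH_n$. Integrating $\int\varphi_th$ by parts $j$ times gives
$$\tilde h^{(j)}(x+t)=\int\tilde K(y)\,h^{(j)}(x+t-\tilde by)\,dy+D_n(t),\qquad D_n(t)=n^{-1/2}\Delta_n(\varphi_t).$$
The first term tends to $h^{(j)}(x)$ uniformly in $|t|\le b^{(2)}$, because $\int\tilde K=1$ and $h^{(j)}$ is continuous at $x$. For the second, (2.7) gives
$$E|D_n(t)|\le c\,\|\tilde K^{(j)}\|_2\,(n\tilde b^{2j+1})^{-1/2}.$$
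If $|t|\le b$ and $b\ge1/n$, then $1/b\le2/(|t|+1/n)$. Hence
$$\sup_{b^{(1)}\le b\le b^{(2)}}\frac1b\int_{-b}^b|D_n(t)|\,dt\le2\int_{-b^{(2)}}^{b^{(2)}}\frac{|D_n(t)|}{|t|+1/n}\,dt .$$
The mean of the right side is at most $4c\,\|\tilde K^{(j)}\|_2\,(n\tilde b^{2k+1})^{-1/2}\log(n+1)$, which tends to zero by (3.2). □

*Proof of Theorem 2.* All $o_p(1)$ terms below are uniform in $b\in[b^{(1)},b^{(2)}]$. Lemma 2 with $\nu=0$ and $g=\tilde h$, followed by Lemma 4 with $j=k$, gives
$$b^{-k}\hat\beta(b)=h^{(k)}(x)B_{0,k}+o_p(1). \tag{5.2}$$
By the Glivenko–Cantelli theorem and (2.1),
$$\rho_n:=\sup_{|z-x|\le b^{(2)}}\big|1/\bar L_n(z)-1/\bar L(x)\big|\xrightarrow{P}0 .$$
For $|z-x|\le b^{(2)}$ we have
$$\big|\tilde h(z)/\bar L_n(z)-w(x)\big|\le\big(1/\bar L(x)+\rho_n\big)\,|\tilde h(z)-h(x)|+h(x)\rho_n .$$
Since $K_0$ is bounded, Lemma 4 with $j=0$ yields
$$nb\,\hat v(b)=w(x)V_{0,k}+o_p(1). \tag{5.3}$$

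The limits in (5.2) and (5.3) are nonzero by (2.2), and $1/(na)=a^{2k}$. Writing $b=sa$, we conclude that
$$a^{-2k}\big\{\hat v(b)+\hat\beta(b)^2\big\}=q(s)\,(1+o_p(1)),\qquad q(s)=\frac{w(x)V_{0,k}}s+s^{2k}\big(h^{(k)}(x)B_{0,k}\big)^2 .$$
The function $q$ is continuous, strictly decreasing on $(0,s_0^*]$ and strictly increasing on $[s_0^*,\infty)$. By (3.3) there are nonrandom $\sigma_n\to s_0^*$ with $\sigma_na\in[b^{(1)},b^{(2)}]$. Comparing the criterion at $\hat b_0$ and at $\sigma_na$ gives
$$q(s_0^*)\le q(\hat s_0)\le q(\sigma_n)(1+o_p(1))\xrightarrow{P}q(s_0^*).$$
The monotonicity of $q$ on either side of $s_0^*$ now forces $\hat s_0\xrightarrow{P}s_0^*$. By (3.1), $\hat s_\nu\xrightarrow{P}s_\nu^*$. □

*Proof of the Corollary.* By (2.9) and (2.10), it suffices to treat $s\mapsto Z_n(\psi_s)$. Since $Z_n$ is linear, Lemma 1 and the Cramér–Wold device give the finite-dimensional limits.

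Write $Z_n=Z_n^S+Z_n^e$ according to (2.6). Each part is integration against a finite signed measure, so each satisfies (5.1). With $\sigma_0=\min J$, (2.6) gives
$$E\sup_{s\in J}|Z_n^e(\psi_s)|\le E|Z_n^e(\psi_{\sigma_0})|+\int_JE|Z_n^e(\dot\psi_\sigma)|\,d\sigma=O(a^{1/2}).$$
By the Cauchy–Schwarz inequality,
$$|Z_n^S(\psi_s)-Z_n^S(\psi_{s'})|\le A_n|s-s'|^{1/2},\qquad A_n^2=\int_JZ_n^S(\dot\psi_\sigma)^2\,d\sigma .$$
By (2.5), $EA_n^2$ and $EZ_n^S(\psi_{\sigma_0})^2$ are bounded in $n$. The Arzelà–Ascoli theorem therefore shows that the processes $s\mapsto Z_n^S(\psi_s)$ are tight in $\mathscr C(J)$. Tightness and convergence of the finite-dimensional distributions imply weak convergence (Billingsley, 1968, Theorem 8.1). □
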